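# Noise gain of analytic sensor types in diffusive networks: a rational approximation approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Yang accelerate secure state estimation by grouping sensors into *analytic types*, within which the measurement windows are linear transforms of one another. We determine how much these transforms must amplify noise when $m$ sensors read distinct nodes of a diffusive network, meaning that the system matrix is symmetric and nonnegative with row sums at most one. If the matrix is also positive semidefinite, as it is for a sampled diffusion, the gain is at least $e^{\pi\sqrt m}$ up to a factor polynomial in $m$. This holds for every graph, every number of unmeasured nodes and every window length. Explicit networks attain the bound, and we find the optimal trade-off between gain and window length, up to polynomial factors in both. Without semidefiniteness, the lower bound holds with $m/2$ in place of $m$. When $m=2s+1$ such sensors are used on their own against $s$ attacks, no estimator of their outputs avoids this gain.

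## 1 Introduction

Secure state estimation (SSE) recovers the state of a plant from sensors of which up to $s$ are corrupted. It is possible exactly when the plant remains observable after any $2s$ sensors are removed [2,3], and it is NP-hard in general [4]. Much work therefore looks for structure that replaces the search over sensor subsets by a vote.

Identical sensors, which form a *hardware type* [5], can vote directly. An and Yang [1] observed that sensors on different state entries can vote as well, provided that a matrix $T_{ij}$ converts the measurement window of one into that of the other. They call such a class an *analytic sensor type*. If all sensors form one type, a median removes the search altogether.

The conversion also acts on the noise, and the thresholds and error bounds in [1] contain the norms of the $T_{ij}$ as given constants. This leaves a basic question. How small can these norms be for a type of $m$ different sensors, if the network may be designed freely and the window may be as long as we like?

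This paper answers the question for diffusive networks, such as heat conduction and undirected consensus, with sensors at the nodes. First, the conversion gain $M$ of a type is shown to govern the error of every estimator that relies on $2s+1$ of its sensors. Further, for positive semidefinite system matrices and a window length $\tau$ that is superpolynomial in $m$, the smallest gain satisfies
$$
\log M\sim\frac{\pi^2m}{2\beta}+\frac{\beta}{2},\qquad \beta=\min\{\log\tau,\ \pi\sqrt m\}.
$$
Longer windows thus help only until $\log\tau\approx\pi\sqrt m$. Beyond that point the gain stays at $e^{\pi\sqrt m}$, up to polynomial factors. Known bounds on Gramians and Krylov matrices [8–11] depend on the horizon or on the location of the spectrum, and do not give this limit. Examples show that it disappears if either symmetry or nonnegativity is dropped.

**Notation:** $e_i$ is the $i$th unit vector, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm or the induced norm. For a symmetric matrix $A$, $P_\lambda$ is the orthogonal projection onto the eigenspace of $\lambda$, and $g(A)=\sum_\lambda g(\lambda)P_\lambda$. We write $\mathrm{Lip}(g)$ for a Lipschitz constant and $t_+=\max\{t,0\}$. Logarithms are natural. The letter $c$ denotes a positive absolute constant that may change between occurrences.

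## 2 Problem Formulation and Preliminaries

Consider the system
$$
x(t+1)=Ax(t),\qquad y_i(t)=C_ix(t)+a_i(t)+\psi_i(t),\quad i\in S, \tag{1}
$$
with state $x(t)\in\mathbb R^n$ and a set $S$ of $m\ge2$ scalar sensors. The attack $a_i$ is arbitrary on a fixed set of at most $s$ sensors and zero elsewhere, and $\psi_i$ is noise. Known inputs are omitted because they can be subtracted. Process noise is omitted because it can only increase the worst-case error.

A window of $\tau$ samples gives
$$
Y_i=\mathcal O_ix^*+\mathbf a_i+\Psi_i ,
$$
where $x^*$ is the state at the start of the window, $\mathcal O_i$ has rows $C_i,C_iA,\dots,C_iA^{\tau-1}$, and $\|\Psi_i\|\le\bar\psi$ for some $\bar\psi>0$. In [1] the window satisfies $\tau\le n$. Here every $\tau$ is allowed.

**Definition 1 (Analytic sensor type) [1].** Sensors $i$ and $j$ have the same analytic type if $T_{ij}\mathcal O_j=\mathcal O_i$ for some nonsingular matrix $T_{ij}$.

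**Definition 2 (Gain).** The gain of $S$ is the least $M\in[1,\infty]$ such that
$$
\|\mathcal O_ix\|\le M\|\mathcal O_jx\|\qquad\text{for all } i,j\in S,\ x\in\mathbb R^n. \tag{2}
$$

The gain is finite exactly when all $\mathcal O_i$ have the same kernel, that is, when $S$ lies in one analytic type. A hardware type has $M=1$. If all windows are converted to the frame of a reference sensor $k$, then
$$M\le\max_j\|T_{kj}\|\cdot\max_j\|T_{jk}\|.$$
The first factor is the constant $M_T$ of [1] for this type, and the second is the cost of converting back.

The gain is not an artifact of voting. The next lemma shows this by the usual indistinguishability argument of SSE (see [6,7]).

**Lemma 1.** Let $m=2s+1$, and measure the error of an estimate $\hat x(Y)$ by $\max_{i\in S}\|\mathcal O_i(\hat x-x^*)\|$. Every estimator has worst-case error at least $M\bar\psi$, and some estimator has worst-case error at most $2M\bar\psi$.

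**Proof.** Fix $j$ and $x$ with $\|\mathcal O_jx\|\le\bar\psi$. Let sensor $j$ report $0$, let $s$ other sensors $l$ report $\mathcal O_lx$, and let the remaining $s$ report $-\mathcal O_lx$. These data are consistent with both $x^*=x$ and $x^*=-x$. In one of the two cases the error is at least $\max_i\|\mathcal O_ix\|$. The supremum over $j$ and $x$ is $M\bar\psi$.

Conversely, return any state that is consistent with the data. Some sensor $j$ is unattacked in both this explanation and the true one. Then $\|\mathcal O_j(\hat x-x^*)\|\le2\bar\psi$, and (2) applies. ∎

**Assumption 1 (Diffusive network with node sensors).** The matrix $A$ is symmetric, has nonnegative entries, and has row sums at most one. Moreover, $S\subset\{1,\dots,n\}$ and $C_i=e_i^T$.

Under Assumption 1 the spectrum of $A$ lies in $[-1,1]$. We put $\nu=1$ if $A$ is positive semidefinite, and $\nu=2$ otherwise. A sampled diffusion $A=e^{-hL}$, with $L$ a weighted graph Laplacian with or without leakage, has $\nu=1$.

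The objective is to find the smallest gain under Assumption 1, as a function of $m$ and $\tau$.

## 3 Main results

Section 3.1 represents the conversions by bounded analytic functions and finds a bottleneck in the network. Section 3.2 approximates these functions in a space of small dimension. Section 3.3 derives the lower bound and constructs networks that attain it.

### 3.1 Structure of a Sensor Type

We use Pick's theorem [14] in the following form. Let $\lambda_k\in(-1,1)$ be finitely many distinct points, and let $\rho_k$ be real. There is an analytic function $r$ on the open unit disc with $|r|\le M$ and $r(\lambda_k)=\rho_k$ if and only if the matrix
$$\left[\frac{M^2-\rho_k\rho_l}{1-\lambda_k\lambda_l}\right]_{k,l}$$
is positive semidefinite.

**Lemma 2.** Let $A$ be symmetric with spectrum in $[-1,1]$, and let $i,j$ be node sensors. If (2) holds with $M<\infty$, then:

- i) $e_i=q(A)e_j$ for a real polynomial $q$ of degree less than $\tau$ whose coefficient vector has norm at most $M$;
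- ii) there is an analytic function $r$ on the unit disc, with $|r|\le M$, such that $P_\lambda e_i=r(\lambda)P_\lambda e_j$ for every eigenvalue $\lambda\in(-1,1)$.

Conversely, if the spectrum lies in $(-1,1)$ and ii) holds, then $W_i\preceq M^2W_j$, where $W_i=\sum_{t\ge0}A^te_ie_i^TA^t$.

**Proof.** Since $|x_i|\le M\|\mathcal O_jx\|$, the entry $x_i$ is a linear function of $\mathcal O_jx$ of norm at most $M$. This is i).

Let $\lambda_k$ be the eigenvalues in $(-1,1)$ with $P_{\lambda_k}e_j\ne0$, and put $\rho_k=q(\lambda_k)$. As $x$ ranges over the span of the vectors $P_{\lambda_k}e_j$, the numbers $z_k=e_j^TP_{\lambda_k}x$ take all real values, and
$$
M^2\sum_{t\ge0}(A^tx)_j^2-\sum_{t\ge0}(A^tx)_i^2=\sum_{k,l}z_kz_l\frac{M^2-\rho_k\rho_l}{1-\lambda_k\lambda_l}.
$$
Summing the square of (2) over $x,A^\tau x,A^{2\tau}x,\dots$ shows that the left side is nonnegative. Pick's theorem gives ii).

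For the converse, the same identity holds for every $x$ with $\rho_k=r(\lambda_k)$. Its right side is nonnegative by Pick's theorem. ∎

Nonnegativity enters only through the next lemma. It finds a rate $\theta$ such that no sensor has much spectral mass at slower rates, while one sensor is nearly cut off from most of the others at faster rates. The proof uses a level set of a resolvent, as in local graph partitioning [15], and a standard commutator estimate [16].

**Lemma 3.** Under Assumption 1, suppose that $M<\infty$. There exist $\theta>0$, a sensor $j\in S$, and a set $U\ni j$ of at most $2\sqrt m$ nodes with the following properties. Let $Q$ be the coordinate projection that sets the entries in $U$ to zero.

- i) For every Lipschitz function $g:[-1,1]\to\mathbb C$, we have $\|Qg(A)e_j\|\le6m\theta\,\mathrm{Lip}(g)$.
- ii) For every $i\in S$, both $\sum_{\lambda\ge1-4\theta}\|P_\lambda e_i\|^2$ and $\sum_{\lambda\le-1+4\theta}\|P_\lambda e_i\|^2$ are at most $5m^{-1/2}$.

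**Proof.** For $z>0$ let
$$
H_z=z\big((1+z)I-A\big)^{-1}=\frac{z}{1+z}\sum_{k\ge0}\Big(\frac{A}{1+z}\Big)^k .
$$
This matrix is symmetric and nonnegative, with row sums at most one. It tends to $I$ as $z\to\infty$ and to $P_1$ as $z\to0$, where $P_1=0$ if $1$ is not an eigenvalue.

Since $M<\infty$, all sensors lie in one connected component of the graph of $A$. Vectors fixed by $A$ are constant on components, so $(P_1)_{ii}\le1/m$ for $i\in S$. Put $\eta=m^{-1/2}$. By continuity, there are $\theta>0$ and $j\in S$ with
$$(H_\theta)_{jj}=\max_{i\in S}(H_\theta)_{ii}=\eta.$$

The eigenvalues $\theta/(1+\theta-\lambda)$ of $H_\theta$ are positive, and they are at least $1/5$ for $\lambda\ge1-4\theta$. This gives the first bound in ii). Replacing $A$ by $-A$ in the series cannot increase a diagonal entry, which gives the second.

Let $h=H_\theta e_j$. Then $h\ge0$, $\sum_ah_a\le1$ and $h_j=\eta$. Fewer than $2/\eta$ entries of $h$ exceed $\eta/2$. Hence $(\eta/2,\eta)$ contains an open interval of length $\eta^2/4=1/(4m)$ that contains no entry of $h$. Let $U$ be the set of nodes whose entries lie above this interval. Then $j\in U$ and $|U|\le2\sqrt m$.

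Sum the identity $(I-A)h=\theta(e_j-h)$ over $U$. Edges inside $U$ cancel, and leakage contributes nonnegative terms. Therefore
$$
\frac1{4m}\sum_{a\in U,\,b\notin U}A_{ab}\le\sum_{a\in U,\,b\notin U}A_{ab}(h_a-h_b)\le\theta .
$$
It follows that $QA-AQ$ has Frobenius norm at most $4\sqrt2\,m\theta$.

In an orthonormal eigenbasis of $A$, the entries of $Qg(A)-g(A)Q$ are $Q_{kl}\,(g(\lambda_l)-g(\lambda_k))$. Its Frobenius norm is thus at most $\mathrm{Lip}(g)$ times that of $QA-AQ$. Since $Qe_j=0$, statement i) follows. ∎

### 3.2 Approximation of the Conversion Functions

For $\alpha,\beta>0$ define
$$
G(\alpha,\beta)=\frac2{\pi^2}\int_0^\beta(\alpha-t)_+\,dt=\frac{\alpha^2-(\alpha-\beta)_+^2}{\pi^2}.
$$
This function is nondecreasing in both arguments.

Let $K(u)=\log\coth(|u|/2)$, so that
$$\left|\frac{e^u-e^v}{e^u+e^v}\right|=e^{-K(u-v)}.$$
The function $K$ is even, positive, and decreasing in $|u|$, with $\int_{\mathbb R}K=\pi^2/2$. It satisfies $K(u)\le\log(1+2/|u|)$, and $K(u)\le3e^{-|u|}$ for $|u|\ge1$.

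Put $v_k=\pi\sqrt k$ for $k\ge1$. Nodes of this kind are due to Ganelius [13], who refined a construction of Newman [12]. We prove the two estimates that we need.

**Lemma 4.** For every $l\ge1$, the following statements hold.

- i) $\sum_{k\ne l}K(v_l-v_k)\le v_l+c$.
- ii) If $\alpha\ge\pi$ and $0\le v\le\alpha$, then the sum of $K(v-v_k)$ over all $k\ne l$ with $|v_k-v|\le\log\alpha$ is at least $v-c\log\alpha$.

**Proof.** For $v\ge0$ let $\kappa(x)=K(v-\pi\sqrt x)$. This function increases up to $x_0=v^2/\pi^2$ and decreases afterwards. Since $K$ is even,
$$
\int_0^\infty\kappa=\frac2{\pi^2}\int_0^\infty uK(v-u)\,du=v+\frac2{\pi^2}\int_0^\infty uK(v+u)\,du\in[v,\,v+c].
$$

For i), take $v=v_l$, so that $x_0=l$. Each $\kappa(k)$ is at most the integral of $\kappa$ over the adjacent unit interval on the side facing $l$. These intervals do not overlap.

For ii), let $J=\{x\ge0:|\pi\sqrt x-v|\le\log\alpha\}$. The integral of $\kappa$ outside $J$ is at most $c\int_{\log\alpha}^\infty(\alpha+u)e^{-u}du\le c$.

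Each $\kappa(k)$ is at least the integral of $\kappa$ over the adjacent unit interval on the side facing away from $x_0$. The intervals of the retained indices cover $J$, except for one unit interval containing $x_0$ and the interval of $l$. On $J$ we have $|v-\pi\sqrt x|\ge|x-x_0|/\alpha$, and hence
$$\kappa(x)\le\log\big(1+2\alpha/|x-x_0|\big).$$
Each of the two missing pieces therefore contributes at most $c\log\alpha$. ∎

**Lemma 5.** There is an absolute constant $c_0$ with the following property. For $\alpha\ge\pi$ and $0<\beta\le\alpha$, there is a complex linear space $\mathcal V$ of analytic functions on the right half-plane, with
$$\dim\mathcal V\le G(\alpha,\beta)+c\,\alpha\log\alpha,$$
such that every analytic $R$ with $|R|\le1$ on the half-plane can be written as $R=R_0+E$, where $R_0\in\mathcal V$ and
$$
y|E(y)|+y^2|E'(y)|\le\alpha^{c_0}e^{-\alpha}. \tag{3}
$$
Inequality (3) holds for $e^{-\beta}\le y\le1$. If $\beta=\alpha$, it holds for all $0<y\le1$.

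**Proof.** Let
$$
B(y)=\prod_k\frac{y-e^{v_k-\alpha}}{y+e^{v_k-\alpha}},
$$
where the product is over all $k\ge1$ with $\alpha-\beta-\log\alpha\le v_k\le\alpha+\log\alpha$. Its degree $N$ satisfies $1\le N\le G(\alpha,\beta)+c\alpha\log\alpha\le c\alpha^2$.

For $y>0$, let $b(y)\le1$ be the largest modulus of a product obtained by deleting one factor of $B$. Then $|B|\le b$ and $y|B'|\le Nb$. Lemma 4 ii), with $v=\alpha+\log y$, gives
$$
y\,b(y)\le\alpha^ce^{-\alpha} \tag{4}
$$
for $e^{-\beta}\le y\le1$. For $y<e^{-\alpha}$, inequality (4) is trivial.

Put $\phi(y)=y^{1/2-1/\alpha}(1+y)$. Then $R/\phi$ belongs to the Hardy space $H^2$ of the half-plane, with norm at most $c\sqrt\alpha$, because
$$\int_{\mathbb R}\frac{|t|^{-1+2/\alpha}}{1+t^2}\,dt\le\alpha+2.$$
Multiplication by $B$ is an isometry of $H^2$, and its range has codimension $N$ [14]. Write $R/\phi=f_0+Bf$ with $f_0\perp BH^2$, and set
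$$\mathcal V=\phi\cdot(BH^2)^\perp,\qquad E=\phi Bf.$$

The norm of $f$ is at most $c\sqrt\alpha$. The usual pointwise bounds in $H^2$ give $|f(y)|+y|f'(y)|\le c\sqrt{\alpha/y}$. Thus, for $0<y\le1$,
$$
y|E|+y^2|E'|\le c\,\alpha^{5/2}y^{1-1/\alpha}b\le c\,\alpha^{5/2}(yb)^{1-1/\alpha}.
$$
Now (4) gives (3). ∎

### 3.3 The Optimal Gain

**Theorem 1.** Under Assumption 1, if the $m$ sensors have finite gain $M$ for the window $\tau$, then
$$
m\le\nu\,G\big(\log M+c\log m,\ \log\tau+c\log m\big).
$$

**Proof.** Since $G(5m+1,1)\ge m$, we may assume that $\log M\le5m$. Put
$$
\alpha=\log M+c_1\log m,\qquad\beta=\min\{\log(3\tau),\alpha\}.
$$
Choose the absolute constant $c_1\ge5$ so large that
$$\varepsilon:=M\alpha^{c_0}e^{-\alpha}=\alpha^{c_0}m^{-c_1}\le m^{-2}.$$
This is possible because $\alpha\le(5+c_1)m$. Take $\theta,j,U,Q$ from Lemma 3. Let $\vartheta=\theta$ if $\beta=\alpha$, and let $\vartheta=\max\{\theta,1/\tau\}$ otherwise.

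Fix a function $\omega:[-1,1]\to[0,1]$ that vanishes on $[-1,-1/2]$ and has $\mathrm{Lip}(\omega)\le2$. We first show the following.

*Claim.* All vectors $Q\omega(A)e_i$, $i\in S$, lie within distance $cm^{-1/4}$ of one subspace of $\mathbb C^n$ of dimension at most $G(\alpha,\beta)+c\alpha\log\alpha$.

For $\lambda\in[-1/2,1]$ put $\xi=(1-\lambda)/(1+\lambda)$. Then $0\le\xi\le3$ and $|d\xi/d\lambda|\le8$. Let $\chi$ equal $0$ for $\xi\le\vartheta$ and $1$ for $\xi\ge2\vartheta$, and let it be linear in $\xi$ in between. We split $\omega$ into $\omega\chi$ and $\omega(1-\chi)$.

*Step 1: fast modes.* Let $r$ be the function of Lemma 2 ii) for the pair $i,j$. Since $\omega\chi$ vanishes near $\pm1$,
$$(\omega\chi)(A)e_i=(\omega\chi r)(A)e_j.$$
The substitution $y=\vartheta/\xi$ maps the unit disc conformally onto the right half-plane. On the support of $\omega\chi$ we have $\vartheta/3\le y\le1$, and $\vartheta/3\ge e^{-\beta}$ if $\beta<\alpha$. Lemma 5, applied to $r/M$, therefore gives $r=R_0+E$ with $R_0\in\mathcal V$ and
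$$
|E|\le\varepsilon\xi/\vartheta,\qquad|dE/d\xi|\le\varepsilon/\vartheta
$$
on that support.

By the product rule, $\omega\chi E$, extended by zero, has Lipschitz constant at most $30\varepsilon/\vartheta$ in $\lambda$. Lemma 3 i) gives
$$
\|Q(\omega\chi E)(A)e_j\|\le180\,m\varepsilon\le180/m .
$$
The remaining term $Q(\omega\chi R_0)(A)e_j$ lies in a linear image of $\mathcal V$ that does not depend on $i$.

*Step 2: slow modes.* On the support of $\omega(1-\chi)$ we have $1-\lambda\le4\vartheta$. If $\vartheta=\theta$, Lemma 3 ii) gives
$$\|(\omega(1-\chi))(A)e_i\|\le\sqrt5\,m^{-1/4}.$$

Otherwise $\vartheta=1/\tau$ and $\tau\le e^\alpha$. Write $e_i=q(A)e_j$ as in Lemma 2 i), and put $d=\lceil3\alpha\rceil+30$. On $[-1,1]$ we have $|q^{(d)}|\le M\tau^{d+1/2}$. Hence, where $1-\lambda\le4/\tau$, the polynomial $q$ differs from its Taylor polynomial of degree $d-1$ at $1$ by at most
$$
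M\sqrt\tau\,4^d/d!\le e^{3\alpha/2-d}\le1/m .
$$
So $(\omega(1-\chi))(A)e_i$ lies within $1/m$ of a space of dimension at most $d$ that does not depend on $i$. This proves the claim.

The claim also holds with $-A$ in place of $A$, because the conclusions of Lemmas 2 and 3 are unchanged by this replacement.

*Step 3: counting dimensions.* Let $\omega_1$ be $0$ on $[-1,-1/2]$, $1$ on $[0,1]$, and linear in between. Let $\omega_2(\lambda)=1-\omega_1(-\lambda)$. Then $I=\omega_1(A)+\omega_2(-A)$, and the second term vanishes if $\nu=1$.

For $i\in S\setminus U$ we have $e_i=Qe_i$. By the claim, these orthonormal vectors lie within $cm^{-1/4}$ of a subspace of dimension
$$D\le\nu\,G(\alpha,\beta)+c\alpha\log\alpha.$$
The sum of their squared distances to that subspace is at least $|S\setminus U|-D$. Therefore
$$
m\le\nu\,G(\alpha,\beta)+c\alpha\log\alpha+c\sqrt m .
$$

Since $G(\alpha,\beta)\le\alpha^2/\pi^2$, this implies $\sqrt m\le c\alpha$. Also $\log\alpha\le c\log m$. Thus $m\le\nu G(\alpha,\beta)+c\alpha\log m$. Finally,
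$$G(\alpha+a,\beta+a)\ge G(\alpha,\beta)+2a\alpha/\pi^2\qquad(a\ge0),$$
so the last term is absorbed by taking $a=c\log m$. ∎

The next result shows that Theorem 1 is sharp for $\nu=1$, and that unmeasured nodes are not needed to attain it.

**Theorem 2.** Let $m\ge2$ and $m\le G(\alpha,\beta)$. There is a positive definite matrix $A$ on $n=m$ nodes that satisfies Assumption 1 and for which the $m$ node sensors have gain at most $c\,m\,e^\alpha$, for every window $\tau\ge m^ce^\beta$.

**Proof.** By decreasing $\alpha$ and then $\beta$, we may assume that $G(\alpha,\beta)=m$ and $\beta\le\alpha$. Then $\beta\le\pi\sqrt m$, and the interval $(\alpha-\beta,\alpha]$ contains exactly $m$ of the numbers $v_k$. Use their indices to label the nodes.

*Step 1: the network.* Put $w_k=e^{\alpha-\beta-v_k}\in[e^{-\beta},1)$, $w_0=\min_kw_k$ and $\sigma=w_0+\sum_kw_k$. Define
$$
L=\mathrm{diag}(w)-\frac{ww^T}{\sigma},\qquad A=(I-L)(I+L)^{-1}.
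$$
The matrix $I-L$ is nonnegative with row sums less than one. The same holds for $(I+L)^{-1}=\sum_{k\ge0}2^{-k-1}(I-L)^k$. Hence $A$ satisfies Assumption 1. Also $0\prec L\prec I$, so $A$ is positive definite.

Since $L^{-1}=\mathrm{diag}(w)^{-1}+\mathbf 1\mathbf 1^T/w_0$, the spectral radius of $A$ is at most $1-\delta$, where $\delta=e^{-\beta}/(m+1)$. The $w_k$ are distinct and nonzero. Hence each eigenvalue $\ell$ of $L$ is simple, differs from every $w_k$, and has the eigenvector with entries $w_k/(w_k-\ell)$.

*Step 2: the infinite window.* Let $B(z)=\det(zI-L)/\det(zI+L)$. This function vanishes at the eigenvalues of $L$ and has modulus one on the imaginary axis. The determinant formula for a rank-one update gives
$$
\det(w_iI-L)=\frac{w_i^2}{\sigma}\prod_{k\ne i}(w_i-w_k),
$$
$$
\det(w_iI+L)=\frac1\sigma\Big(w_0+\sum_k\frac{w_iw_k}{w_i+w_k}\Big)\prod_k(w_i+w_k).
$$
The expression in large parentheses is at most $(m+1)w_i$. By Lemma 4 i),
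$$
|B(w_i)|\ge\frac1{2(m+1)}\prod_{k\ne i}\left|\frac{w_i-w_k}{w_i+w_k}\right|\ge\frac{e^{-v_i}}{cm}.
$$

For $i\ne j$ consider
$$
\rho(z)=\frac{w_i(w_j-z)}{w_j(w_i-z)}\left(1-\frac{B(z)}{B(w_i)}\right).
$$
The singularity at $w_i$ is removable, so $\rho$ is bounded and analytic on the right half-plane. At each eigenvalue of $L$, it equals the ratio of the $i$th to the $j$th entry of the eigenvector. On the imaginary axis, the first factor has modulus at most $\max\{1,w_i/w_j\}\le e^{\alpha-v_i}$. The maximum principle gives $|\rho|\le M_0:=cme^\alpha$.

Apply the converse part of Lemma 2 with $r(\lambda)=\rho\big((1-\lambda)/(1+\lambda)\big)$. It yields $W_i\preceq M_0^2W_j$.

*Step 3: finite windows.* Each $W_j$ is positive definite, because the eigenvalues are simple and the eigenvectors have no zero entry. In the norm $\|x\|_j^2=x^TW_jx$ the matrix $A$ is a contraction, and
$$\|\mathcal O_jx\|^2=\|x\|_j^2-\|A^\tau x\|_j^2.$$

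Triangularize $A$ in a basis that is orthonormal for this norm. The diagonal part has norm at most $1-\delta$, and the strictly triangular part has norm at most $2$. A product containing $m$ strictly triangular factors vanishes. Hence, for $t\ge m$,
$$
\|A^t\|_j\le\sum_{k<m}\binom tk2^k(1-\delta)^{t-k}\le m(2t)^me^{-\delta(t-m)} .
$$
The right side is at most $1/2$ for $t=\lceil cm\delta^{-1}\log(m/\delta)\rceil$, and this $t$ is at most $m^ce^\beta$. For every $\tau\ge t$ we conclude that
$$
\|\mathcal O_ix\|^2\le\|x\|_i^2\le M_0^2\|x\|_j^2\le2M_0^2\|\mathcal O_jx\|^2 .\qquad∎
$$

**Corollary 1.** Under Assumption 1, the following statements hold.

- i) For every window, $M\ge m^{-c}e^{\pi\sqrt{m/\nu}}$. If $m=2s+1$ and only these sensors are used, every estimator has worst-case output error at least $m^{-c}e^{\pi\sqrt{m/\nu}}\,\bar\psi$.
- ii) Let $M^*(m,\tau)$ be the infimum of the gain over positive semidefinite networks of all sizes. Then
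$$m^{-c}e^{\pi\sqrt m}\le\inf_\tau M^*(m,\tau)\le c\,m\,e^{\pi\sqrt m}.$$
- iii) If $m\to\infty$ and $\log\tau/\log m\to\infty$, then
$$\log M^*(m,\tau)=(1+o(1))\Big(\frac{\pi^2m}{2\beta}+\frac\beta2\Big),\qquad\beta=\min\{\log\tau,\ \pi\sqrt m\}.$$

**Proof.** Statement i) follows from Theorem 1, the bound $G(\alpha,\beta)\le\alpha^2/\pi^2$, and Lemma 1. For ii), combine i) with Theorem 2 at $\alpha=\beta=\pi\sqrt m$.

For iii), the least $\alpha$ with $G(\alpha,b)\ge m$ is
$$F(b)=\min_{0<t\le b}\Big(\frac{\pi^2m}{2t}+\frac t2\Big).$$
Theorems 1 and 2 give
$$
F(\log\tau+c\log m)-c\log m\le\log M^*\le F(\log\tau-c\log m)+c\log m .
$$
It remains to note that $F(b)\ge F(ab)\ge F(b)/a$ for $a\ge1$, and that $F\ge\pi\sqrt m$. ∎

**Remark 1.** By Corollary 1, a type of node sensors with gain $M$ in a diffusive network has $O(\log^2M)$ members as $M\to\infty$. A majority within the type can therefore outvote only $O(\log^2M)$ attacked sensors. A hardware type outvotes any number of attacks at gain one, given enough copies.

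**Remark 2.** The constants $c$ are not optimized, so the results describe large types. The windows in Theorem 2 exceed the state dimension. For $\tau\le n$, as in [1], we claim only the lower bound. For indefinite matrices, we have shown only that the optimal coefficient of $\sqrt m$ lies between $\pi/\sqrt2$ and $\pi$. The aircraft and three-inertia examples of [1] do not satisfy Assumption 1.

The closest earlier results concern the Gramian of a given set of sensors or actuators. Pasqualetti, Zampieri and Bullo [8] and Olshevsky [9] obtain exponential ill-conditioning from the spectral radius or from clustering of the eigenvalues. Beckermann and Townsend [10] show that the $k$th singular value of a Krylov matrix of a symmetric matrix decays like $\exp(-ck/\log\tau)$. This mechanism accounts for the term $m/\log\tau$ in Corollary 1 iii), and it gives nothing as $\tau\to\infty$.

Grubišić and Kressner [11] prove root-exponential eigenvalue decay for operator Lyapunov equations, under hypotheses on the generator and the input operator. The constant $\pi$ in such exponents is familiar from rational approximation [13]. Theorem 1 assumes no spectral gap. The rate $\theta$ that takes its place comes from the graph through Lemma 3, and it cancels from the final bound. What is new here is the resulting limit for all windows, together with the networks that attain it.

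## 4 Illustrative Examples

The following examples are analytical. The first two show that neither symmetry nor nonnegativity can be removed from Theorem 1.

**Example 1 (Directed ring).** Let $A$ be a cyclic permutation of $m$ nodes, and let $\tau=m$. The matrix is nonnegative with row sums one, but it is not symmetric for $m\ge3$. Each $\mathcal O_i$ is a permutation matrix, so all node sensors form one type with $M=1$.

**Example 2 (Signed couplings).** Let $m$ be a power of two, and let $V$ be an orthogonal matrix with entries $\pm m^{-1/2}$. Put
$$A=V\,\mathrm{diag}(\lambda_k)\,V^T,\qquad\lambda_k=1-\epsilon^k,\quad k=1,\dots,m,$$
with $0<\epsilon<1$. This matrix is symmetric, positive definite and stable.

The entries of $V^TW_iV$ are $\pm1/\big(m(1-\lambda_k\lambda_l)\big)$, and the diagonal does not depend on $i$. After the diagonal is normalized to one, every other entry has modulus at most $2\sqrt\epsilon$. So all $W_i$ lie within the factors $1\pm2m\sqrt\epsilon$ of one matrix. For small $\epsilon$ and a long window, the gain is arbitrarily close to one. No argument that uses only symmetry and the spectrum can therefore give Corollary 1 i).

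**Example 3 (Shortest window).** The window must satisfy $\tau\ge m$, since the row space of $\mathcal O_j$ contains $m$ unit vectors. Let $\tau=m$, as in Corollary 1 of [1] with $C=I_n$, and let $A$ be a symmetric contraction.

The polynomials $q_i$ of Lemma 2 i) then form a basis of the polynomials of degree less than $m$. Expand the Chebyshev polynomial of degree $m-1$ as $\sum_iu_iq_i$. It is bounded by one on $[-1,1]$, so $\|u\|=\|\sum_iu_ie_i\|\le1$. Its leading coefficient is $2^{m-2}$, and therefore
$$M\ge2^{m-2}/\sqrt m.$$
This is the classical ill-conditioning of real Vandermonde matrices. By Theorem 2, a long window and a suitable network reduce the exponent from order $m$ to $\pi\sqrt m$. By Theorem 1, no positive semidefinite diffusive network does better, beyond polynomial factors.

## 5 Conclusion

We have determined the noise cost of forming an analytic sensor type from $m$ nodes of a positive semidefinite diffusive network. The optimal gain over all networks and windows is $e^{\pi\sqrt m}$, up to polynomial factors, and its dependence on the window length is explicit. When $m=2s+1$ and the type is used alone, every estimator of its outputs pays this cost. The sharp exponent for indefinite matrices remains open, as does the optimal gain when several sensors, rather than one, survive the removal of $2s$.
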